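\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Dbin}{\Delta_{\mathrm{bin}}}

\begin{document}

\title{\textbf{Monotone Credit Assignment and the Least Core:\\ Tight Worst-Case Trade-offs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least-core credit assignment can pay a creator more for worse content. We determine how much stability must be given up to prevent this, in the worst case over monotone games with arbitrarily many creators. Call a payment rule \emph{$\xi$-monotone} if no creator can gain more than a $\xi$ fraction of the reward by degrading her content. For binary rewards with least-core deficit at most $\eps\le 1/2$, the largest payment that such a rule can guarantee to every winning coalition is
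\[
\inf_{h\in\{1,2,\dots\}}\frac{1+(\xi/\eps)(h-1)^2}{h},
\]
up to a factor $1\pm2\eps$. For real-valued rewards with a nonempty core, the optimal deficit is $1-(1+o(1))(27\xi/2)^{1/3}$ as $\xi\to0$, and the largest fraction of its value that every coalition can be guaranteed is $\Theta(\sqrt{\xi})$. These are quantitative forms of Young's theorem that no core selection is monotone. Explicit rules attain the bounds, and one family of games, built from a free product of cyclic groups, shows that no rule does better.
\end{abstract}

\section{Introduction}

When a language model answers a question from retrieved documents, their authors have a claim on the resulting value. Harris, Prasad, and Trockman~\cite{HPT} model this as a coalitional game and propose paying according to the \emph{least core}. It minimizes the largest \emph{deficit}, the amount by which a coalition's payment falls short of the value it could generate alone. Their motivation is economic: underpaid groups of creators have a reason to leave.

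Creators also decide what to publish. An author can remove a fact from her page, and if other pages contain it, the model's answer will be as good as before. Only the counterfactual values of coalitions containing her change. Least-core payments are computed from those values, and Example~\ref{ex} shows that such an edit can raise her payment from zero to a sixth of the reward. A platform that wants good content has to limit such gains.

Young~\cite{Young} proved that no rule which always selects from the core can eliminate them. His theorem concerns exact stability and exact incentives. The least core already tolerates a deficit, and a platform might tolerate small gains from manipulation as well. This leaves the following question.

\begin{quote}
\textbf{Q:} \emph{How close to the least core can payments be, if no creator may gain more than $\xi$ by making her content worse?}
\end{quote}

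We call rules with this property \emph{$\xi$-monotone}. We study the question in the worst case over monotone games with any number of creators, with the total reward normalized to one.

We first construct games in which stable payments are easy to manipulate (Theorem~\ref{thm:games}). In these games a small group of creators must receive much of the reward. Yet each of them, by improving her content, would become interchangeable with arbitrarily many others. All of our impossibility results follow from this construction.

We then give rules that match it. For binary rewards with least-core deficit at most $\eps\le1/2$, we determine the whole trade-off curve up to a factor $1\pm2\eps$ (Theorem~\ref{thm:binary}). The curve depends only on $\xi/\eps$. For small $\eps$, paying winning coalitions nearly in full requires $\xi$ to be nearly $\eps$, and for $\xi\ll\eps$ they can be guaranteed only about $2\sqrt{\xi/\eps}$. At $\xi=0$ our rule splits the reward equally among a smallest set of creators without whom the question cannot be answered. If that set has at most $h$ members, every winning coalition receives at least $1/h$. No exactly monotone rule guarantees more, however small a positive least-core deficit is allowed (Corollary~\ref{cor:exact}).

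For real-valued rewards with least-core deficit at most $\eps$, we find the trade-off with its leading constant as $\xi,\eps\to0$ (Theorem~\ref{thm:general}). On games with a nonempty core, where deficit zero is available, the best $\xi$-monotone rule has worst-case deficit
\[
1-(27\xi/2)^{1/3}+O(\xi^{2/3}).
\]
Since no payment has deficit above one, asking for nearly exact incentives costs nearly all stability. Finally, on games where every coalition could be paid an $\alpha$ fraction of its value, the best fraction that a $\xi$-monotone rule can guarantee is $\Theta(\min\{\alpha,\sqrt{\xi\alpha}\})$ (Theorem~\ref{thm:share}).

Our hard games have many creators, and we do not determine the trade-off for a fixed number of them. We also do not claim polynomial running time for our rules.

\subsection{Related Work}

The closest classical result is Young's theorem~\cite{Young} that core selection and coalitional monotonicity are incompatible for five or more players. Housman and Clark~\cite{HC} extended it to four players. Other work weakens the axiom~\cite{Zhou,Arin} or considers set-valued solutions~\cite{IR}. In exchange economies, the related phenomenon of gaining by destroying an endowment was studied in~\cite{AP,Post}. The Shapley value is monotone~\cite{Young}, but need not lie in the core.

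Quantitative results are known in neighboring models. Pourpouneh and Rajabighamchi~\cite{PR} prove a trade-off between an approximate core and approximate resistance to misreporting in a cost-sharing problem with time flexibility. Immorlica, Mahdian, and Mirrokni~\cite{IMM} bound the cost recovered by cross-monotonic schemes, where monotonicity refers to the arrival of players. Like them, we obtain impossibility results by averaging over symmetric instances. Kumabe and Yoshida~\cite{KY} give approximate core allocations for matching and spanning tree games that are Lipschitz in the edge weights.

The least core was proposed for data valuation by Yan and Procaccia~\cite{YP} and for in-context credit assignment in~\cite{HPT}; see also~\cite{NYK}. Patel, Zhou, and Fanti~\cite{PZF} use the Shapley value for generative search. The results of~\cite{HPT} concern computing the least core and the sensitivity of its deficit to estimation error. Our impossibility results hold even with exact values and unlimited computation.

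Our rules use three existing ideas. Exact optimization with fixed tie-breaking is a standard source of monotonicity in mechanism design~\cite{AT}. Splitting a prize within a smallest blocking set is the dual of Felsenthal's power index~\cite{Fel}. Balancing a budget by paying the remainder to a randomly excluded agent is due to Faltings~\cite{Fal}.

\section{Setting and Background}

We use the model of~\cite{HPT}. A \emph{game} on a set $N$ of $n$ creators is a function $v:2^N\to[0,1]$ with $v(\emptyset)=0$, $v(N)=1$, and $v(S)\le v(T)$ whenever $S\subseteq T$. It is \emph{binary} if its values lie in $\{0,1\}$. Coalitions of value one are then \emph{winning}, and the inclusion-minimal ones are \emph{minimal winning coalitions} (MWCs).

\begin{definition}[Deficit and least core]
A \emph{value-sharing scheme} is a vector $u\in[0,1]^N$ with $u(N)=1$, where $u(S)=\sum_{i\in S}u_i$. Its \emph{deficit} is $d(u,v)=\max_{S\subseteq N}\,(v(S)-u(S))$. The \emph{least core} is the set of schemes attaining $\eps^*(v)=\min_u d(u,v)$, and its point of least $\ell_2$ norm is the \emph{egalitarian least core}. The core is nonempty exactly when $\eps^*(v)=0$.
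\end{definition}

A \emph{rule} $\phi$ assigns a scheme $\phi(v)$ to every game on every finite set of creators. Randomized rules are included through their expected payments. A creator's content affects only the coalitions that contain her, which leads to the next definition.

\begin{definition}[$\xi$-monotonicity]
A game $w$ is an \emph{improvement of $v$ by creator $i$}, written $v\preceq_i w$, if $v(S)\le w(S)$ for all $S$, with equality whenever $i\notin S$. A rule $\phi$ is \emph{$\xi$-monotone} if
\[
\phi_i(v)\le\phi_i(w)+\xi\qquad\text{whenever }v\preceq_i w.
\]
\end{definition}

For $\xi=0$ this is Young's coalitional monotonicity on our class of games. Since $v(N)=w(N)$, we only guard against manipulations that leave the total reward intact.

\begin{definition}[Optimal deficit]
Let
\[
\Delta(\xi,\eps)=\inf_{\phi\ \xi\text{-monotone}}\ \ \sup_{v:\ \eps^*(v)\le\eps}\ d(\phi(v),v),
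\]
where $v$ may have any number of creators. Define $\Dbin(\xi,\eps)$ in the same way, with all games and improvements binary.
\end{definition}

Thus $1-\Dbin(\xi,\eps)$ is the largest payment that can be guaranteed to every winning coalition. Without the incentive constraint, the least core achieves deficit at most $\eps$.

For a permutation $\pi$ of $N$, define the game $\pi v$ by $(\pi v)(\pi S)=v(S)$. A rule is \emph{anonymous} if $\phi_{\pi(i)}(\pi v)=\phi_i(v)$ for all $\pi,v,i$. It suffices to prove impossibility results for anonymous rules. Indeed, the average
\[
\bar\phi_i(v)=\frac1{n!}\sum_\pi\phi_{\pi(i)}(\pi v)
\]
is anonymous, and it is $\xi$-monotone whenever $\phi$ is. On a class of games closed under relabeling, it also inherits every guarantee of the form $u(S)\ge v(S)-d$ or $u(S)\ge s\,v(S)$.

\section{Manipulability of Stable Payments}\label{sec:lower}

We begin with a small example.

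\begin{example}\label{ex}
A question has two parts. Any two of documents $1,2,3$ answer the first part, and any two of documents $4,5,6$ answer the second. A coalition wins if it answers both. By symmetry, the egalitarian least core pays each creator $1/6$.

Now creator $1$ improves her document so that it answers the first part alone. If a scheme pays a total of $p$ to $\{1,2,3\}$, then some winning coalition receives at most $p/2+2(1-p)/3$. Splitting the reward equally among $\{4,5,6\}$ guarantees $2/3$, so every least-core scheme has $p=0$. The improvement costs creator $1$ her entire payment.
\end{example}

Here a rule could protect creator $1$ at a modest cost in stability. The next theorem gives games in which this is impossible.

\begin{theorem}\label{thm:games}
Let $m\ge h\ge1$ and $q\ge2$ be integers, and let $\theta_1,\dots,\theta_h\in(0,1]$. There is a game $v$ with at most $m(mq)^{2h}$ creators, and there are disjoint sets of creators $X,D_1,\dots,D_h$ with $|X|=m$, such that:
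\begin{enumerate}[label=(\alph*),nosep]
\item $v(X\cup D_r)\ge\theta_r$ for every $r$.
\item If $S\ne N$ and $v(S)>0$, then $v(S)=\theta_r$ and $|S\cap X|\ge m-r+1$ for some $r$.
\item Every $i\in X$ has an improvement of $v$ in which every anonymous rule pays her at most $1/q$.
\end{enumerate}
If all $\theta_r$ equal one, then $v$ and these improvements are binary, and $v$ has at most $(mq)^h$ MWCs.
\end{theorem}

By (b), splitting the reward equally among $X$ is nearly stable when $h\ll m$. By (c), an anonymous $\xi$-monotone rule can pay $X$ very little: its scheme $u=\phi(v)$ satisfies
\begin{equation}\label{eq:cap}
u(X)\le m\xi+m/q .
\end{equation}
By (a), it must then compensate $h$ disjoint sets separately. The parameter $q$ is free, so the term $m/q$ can be made arbitrarily small.

The difficulty is to obtain (b) and (c) together. An improvement by $i$ does not change the coalitions that omit $i$. So for the improved game to be symmetric, $v$ must already contain copies of its own valuable coalitions in which $i$ has been exchanged for someone else. These copies need copies in turn, and each exchange can remove another member of $X$. We arrange the exchanges in a tree and let $D_r$ consist of the creators who can enter at the $r$th exchange. This stops the copying of $X\cup D_r$ after $r-1$ steps. The proof is in Appendix~\ref{app:lower}.

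\section{Optimal Payment Rules}\label{sec:rules}

A payment of at most $\xi$ can be chosen freely, since losing it costs a creator at most $\xi$. Our rules reserve larger payments for creators who are selected in a way that their own improvements cannot undo.

Fix an order on the subsets of $N$ in which smaller sets come first. Let $f$ be the restriction of a game to the subsets of some $M\subseteq N$, and let $t\in[0,1)$. Write $f^{-i}$ for the restriction of $f$ to the subsets of $M\setminus\{i\}$.

\begin{definition}[Blocking set]
A set $T\subseteq M$ is \emph{$t$-blocking} for $f$ if it meets every $S\subseteq M$ with $f(S)\ge1-t$. Let $T_t(f)$ be the first such set, and let $h_t(f)=|T_t(f)|$.
\end{definition}

\begin{lemma}\label{lem:block}
If $f\preceq_i f'$ and $i\in T_t(f)$, then $T_t(f')=T_t(f)$. Moreover, every $i\in M$ satisfies $h_t(f^{-i})\le h_t(f)\le h_t(f^{-i})+1$.
\end{lemma}

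Proofs for this section are in Appendix~\ref{app:rules}.

\subsection{Binary Value Functions}

For a binary game, $T_0(v)$ is a smallest set of creators whose removal makes the question unanswerable. If it is small, we can pay each of its members well. If it is large, we show that least-core payments must be spread thinly, so that a larger multiple of them fits under the threshold $\xi$. Algorithm~\ref{alg:binary} combines the two kinds of payment.

\begin{algorithm}[ht]
\SetAlgoNoEnd
\DontPrintSemicolon
\textbf{Input:} binary game $v$; parameters $\xi\ge0$ and $\eps\in(0,1/2]$\;
Let $T=T_0(v)$ and $h=|T|$\;
\lIf{$h=1$ or $\eps^*(v)>\eps$}{\textbf{return} $\mathbf 1_T/h$}
Let $x$ be the egalitarian least core of $v$\;
Let $\tau=\eps/(h-1)$ and $\beta=\min\{1,\xi/\tau\}$\;
Choose a scheme $y$ with $\min\{x_i,\tau\}\le y_i\le\tau$ for all $i$\;
\textbf{return} $(1-\beta)\mathbf 1_T/h+\beta y$\;
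\caption{Blocking rule}\label{alg:binary}
\end{algorithm}

For $\kappa\ge0$, define
\[
F(\kappa)=\inf_{h\in\{1,2,\dots\}}\frac{1+\kappa(h-1)^2}{h}.
\]

\begin{theorem}\label{thm:binary}
For all $\xi\ge0$ and $\eps\in(0,1/2]$,
\[
(1-2\eps)\,F(\xi/\eps)\ \le\ 1-\Dbin(\xi,\eps)\ \le\ (1+\eps)\,F(\xi/\eps).
\]
Algorithm~\ref{alg:binary} is $\xi$-monotone and achieves the guarantee on the left.
\end{theorem}

We have $F(\kappa)=1$ for $\kappa\ge1$, $F(\kappa)=(1+\kappa)/2$ for $1/5\le\kappa\le1$, and $F(\kappa)=2\sqrt\kappa+O(\kappa)$ as $\kappa\to0$. The ratio $\xi/\eps$ has a direct meaning. If a binary game has an empty core, then every coalition $N\setminus\{i\}$ wins, so no least-core payment exceeds $\eps^*(v)$. Hence, for small $\eps$, a rule that nearly matches the least core must allow gains almost as large as the largest possible least-core payment. Halving the allowed gain already raises the worst-case deficit to about $1/4$.

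When $\xi=0$, Algorithm~\ref{alg:binary} splits the reward equally among $T_0(v)$, and no positive guarantee holds for all games. We can still describe the best guarantee in terms of $h_0(v)$, or in terms of the number of MWCs, the parameter used in~\cite{HPT}.

\begin{corollary}\label{cor:exact}
Let $\eps\in(0,1/2]$. Consider binary games with $\eps^*(v)\le\eps$, and the largest payment that a $0$-monotone rule can guarantee to all of their winning coalitions.
\begin{enumerate}[label=(\roman*),nosep]
\item On those games with $h_0(v)\le h$, this payment is exactly $1/h$.
\item On those games with at most $k$ MWCs, where $k\ge2$ and $\eps\le1/\ln k$, it is $\Theta(\min\{1,\ln(1/\eps)/\ln k\})$.
\end{enumerate}
Splitting the reward equally among $T_0(v)$ achieves both guarantees.
\end{corollary}

The set $T_0(v)$ can be found with at most $(k+1)(n+1)$ value queries. Keep a list of known MWCs, take the first set $T$ that meets all of them, and query $N\setminus T$. If it loses, then $T=T_0(v)$. If it wins, shrink it to a new MWC with at most $n$ queries and repeat.

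\subsection{General Value Functions}

With real-valued rewards, a coalition of value $1-t$ needs $t$ less than a coalition of value one to reach the same deficit. We therefore pay the blocking sets $T_t$ for a range of levels $t$. For $\xi>0$ and $\eps\ge0$, define
\begin{equation}\label{eq:c}
c(\xi,\eps)=\min_{b>0}\left\{\,b+\frac{\xi}{\eps b+b^2/2}\,\right\}.
\end{equation}
The first term will come from the blocking sets at levels $t\le b$, and the second from payments of at most $\xi$.

Two steps could now punish an improvement: choosing the last level $b$, and distributing the unspent budget. Algorithm~\ref{alg:general} computes each creator's last level from coalitions that omit her. It gives the unspent budget to a creator who was left out of the computation, and averages over who that creator is.

\begin{algorithm}[ht]
\SetAlgoNoEnd
\DontPrintSemicolon
\textbf{Input:} game $v$; parameters $\xi>0$ and $\eps\ge0$, with $c=c(\xi,\eps)$\;
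\For{$z\in N$}{
Let $M=N\setminus\{z\}$ and $f=v^{-z}$\;
\For{$i\in M$}{
Let $b_i$ be the largest $b\in[0,c]$ with $\int_0^b(h_t(f^{-i})+1)\,dt\le1-2c$\;
Let $g_i=\int_0^{b_i}\mathbf 1[i\in T_t(f)]\,dt$\;
}
Choose $y\in[0,\xi]^M$ with $y(M)\le c$ to minimize $\max_{S\subseteq M}(f(S)-g(S)-y(S))$, breaking ties by least $\ell_2$ norm\;
Set $u^z_i=g_i+y_i$ for $i\in M$, and $u^z_z=1-g(M)-y(M)$\;
}
\textbf{return} $\frac1n\sum_{z\in N}u^z$\;
\caption{Layered blocking rule}\label{alg:general}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $\xi>0$ and $\eps\ge0$, and suppose that $c=c(\xi,\eps)$ satisfies $6c+2\eps<1$. Then
\[
(1-6c-2\eps)\,c\ \le\ 1-\Delta(\xi,\eps)\ \le\ c+\xi .
\]
Algorithm~\ref{alg:general} is $\xi$-monotone and achieves the guarantee on the left.
\end{theorem}

For $\eps=0$, the minimum in~\eqref{eq:c} is at $b=(4\xi)^{1/3}$. Hence $c(\xi,\eps)\le c(\xi,0)=(27\xi/2)^{1/3}$. Any minimizer satisfies $b\le c$, which gives $\xi\le c^2(\eps+c)$. The two bounds therefore agree to first order.

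\begin{corollary}
As $\xi,\eps\to0$ with $\xi>0$, we have $\Delta(\xi,\eps)=1-(1+o(1))\,c(\xi,\eps)$. On games with a nonempty core,
\[
\Delta(\xi,0)=1-(27\xi/2)^{1/3}+O(\xi^{2/3}).
\]
\end{corollary}

\subsection{Proportional Guarantees}

A deficit close to one promises nothing to coalitions of moderate value. We can instead ask that every coalition receive a fixed fraction of its value. Say that $u$ has \emph{share} $s$ in $v$ if $u(S)\ge s\,v(S)$ for all $S$, and let $\alpha(v)$ be the largest share of any scheme. Then $\alpha(v)=1$ exactly when the core is nonempty, and $\alpha(v)=1-\eps^*(v)$ for binary games.

Our rule maximizes the share $s$ subject to no payment lying strictly between $\xi$ and $s$. For each nonempty $T\subseteq N$, let $s_T(v)$ be the largest $s$ for which some scheme $u$ satisfies
\begin{equation}\label{eq:gap}
u_i\ge s\ \ (i\in T),\qquad u_i\le\xi\ \ (i\notin T),\qquad u(S)\ge s\,v(S)\ \ (S\subseteq N\setminus T).
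\end{equation}
The \emph{gap rule} selects the first $T$ that maximizes $s_T(v)$, and returns the corresponding scheme of least $\ell_2$ norm.

\begin{theorem}\label{thm:share}
Let $\xi,\alpha\in(0,1]$. The gap rule is $\xi$-monotone and has share at least $\frac12\min\{\alpha,\sqrt{\xi\alpha}\}$ in every game with $\alpha(v)\ge\alpha$. No $\xi$-monotone rule guarantees a share greater than $12\min\{\alpha,\sqrt{\xi\alpha}\}$ on all such games.
\end{theorem}

The gap rule does not take $\alpha$ as input, so it is optimal up to a constant factor for all $\alpha$ at once.

\section{Conclusions}

Stable payments discourage groups of creators from leaving, and monotone payments discourage individual creators from degrading their content. We have quantified the worst-case conflict between these goals. When little manipulation is tolerated, our optimal rules send most of the reward to small blocking sets and use stable allocations only for small payments.

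The dependence on the number of creators remains open. On games with a nonempty core, a $0$-monotone rule can guarantee a share of $1/(4\sqrt n)$: let the gap rule choose $T$ with $\xi=1/n$, then split half of the reward equally among $T$ and half equally among $N$. The games of Theorem~\ref{thm:games} grow exponentially with $h$, so they do not exclude a share of $1/\mathrm{polylog}(n)$. We also do not know whether our guarantees can be achieved in polynomial time with the separation oracles of~\cite{HPT}.

\appendix

\section{Appendix for Section~\ref{sec:lower}: Manipulability of Stable Payments}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
Let $\Gamma=\Gamma_1*\dots*\Gamma_m$ be the free product of $m$ cyclic groups of order $q$. Every $g\in\Gamma$ is uniquely a \emph{reduced word}: a product of non-identity elements of the factors, called letters, in which consecutive letters come from different factors. Let $|g|$ be its number of letters. At most $(mq)^\ell$ elements have $|g|\le\ell$. Let $\Gamma_{-a}$ be the subgroup generated by all factors other than $\Gamma_a$.

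\textbf{The creators.} Consider the pairs $(a,g\Gamma_{-a})$ with $1\le a\le m$ and $g\in\Gamma$. The group $\Gamma$ acts on them by left multiplication on the coset. The \emph{depth} of a pair is the length of the shortest word in its coset. Acting by $g$ increases depth by at most $|g|$. The pairs of depth zero are $x_a=(a,\Gamma_{-a})$ for $1\le a\le m$. We use two facts.
\begin{enumerate}[label=(\arabic*),nosep]
\item If $g$ has no letter from $\Gamma_a$, then $gx_a=x_a$.
\item If $g$ ends with a letter from $\Gamma_a$, then $gx_a$ has depth exactly $|g|$. This is because no cancellation occurs in $g\gamma$ for $\gamma\in\Gamma_{-a}$.
\end{enumerate}
Let $N$ be the set of pairs of depth at most $2h$, so that $|N|\le m(mq)^{2h}$. Let $X=\{x_1,\dots,x_m\}$, and let $D_r$ be the set of pairs of depth $r$.

\textbf{The game.} Write $W(g,r)=g(X\cup D_r)$, and let
\[
P=\{(g,r):\ 1\le r\le h,\ |g|<r\}.
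\]
For $(g,r)\in P$, all members of $W(g,r)$ have depth at most $2h-1$. Set $v(N)=1$, and for $S\ne N$ set
\begin{equation}\label{eq:v}
v(S)=\max\{\theta_r:\ (g,r)\in P,\ W(g,r)\subseteq S\},
\end{equation}
where an empty maximum is zero. This is a game. Taking $g$ to be the identity gives (a). If $(g,r)\in P$, then $g$ uses at most $r-1$ factors. By fact (1), $W(g,r)$ contains at least $m-r+1$ members of $X$, which gives (b).

\textbf{The improvements.} Fix $a$, and let
\[
P_a=\{(tg,r):\ t\in\Gamma_a,\ (g,r)\in P\}\supseteq P.
\]
Define $w_a$ in the same way as $v$, with $P_a$ in place of $P$ in~\eqref{eq:v}. Then $w_a\ge v$.

We claim that $x_a\in W(g',r)$ for every $(g',r)\in P_a\setminus P$. Write $g'=tg$ with $t\in\Gamma_a$ and $|g|<r$. Since $(g',r)\notin P$, we have $|g'|\ge r$. So $|g'|=r$, and the reduced word of $g'$ begins with the letter $t$. Its inverse has length $r$ and ends with a letter from $\Gamma_a$. By fact (2), $(g')^{-1}x_a\in D_r$, and therefore $x_a\in g'D_r$. This proves the claim.

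It follows that $w_a$ and $v$ agree on all coalitions that omit $x_a$. Thus $w_a$ is an improvement of $v$ by $x_a$.

\textbf{Symmetry.} Let $N_a$ consist of all $ty$, where $t\in\Gamma_a$ and $y$ has depth at most $2h-1$. This is a $\Gamma_a$-invariant subset of $N$, and it contains $W(g',r)$ for every $(g',r)\in P_a$. Extend the action of $\Gamma_a$ from $N_a$ to $N$ by fixing all other creators. Since $P_a$ is closed under left multiplication by $\Gamma_a$, these permutations preserve $w_a$. The $q$ creators $tx_a$ with $t\in\Gamma_a$ are distinct, because $\Gamma_a\cap\Gamma_{-a}$ is trivial. An anonymous rule pays them equally in $w_a$, so it pays $x_a$ at most $1/q$. This gives (c).

Finally, if all $\theta_r$ equal one, then $v$ and the $w_a$ are binary. Every MWC of $v$ is one of the sets $W(g,r)$ with $(g,r)\in P$, and $|P|\le\sum_{r=1}^h(mq)^{r-1}\le(mq)^h$.
\end{proof}

\section{Appendix for Section~\ref{sec:rules}: Optimal Payment Rules}\label{app:rules}

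\begin{proof}[Proof of Lemma~\ref{lem:block}]
Whether $T$ is $t$-blocking depends only on the values of coalitions disjoint from $T$. So if $i\in T_t(f)$, then $T_t(f)$ is $t$-blocking for $f'$. Since $f\le f'$, every set that is $t$-blocking for $f'$ is also $t$-blocking for $f$. Hence $T_t(f)$ is the first $t$-blocking set for $f'$.

For the second claim, if $T$ is $t$-blocking for $f$, then $T\setminus\{i\}$ is $t$-blocking for $f^{-i}$. If $T$ is $t$-blocking for $f^{-i}$, then $T\cup\{i\}$ is $t$-blocking for $f$.
\end{proof}

\subsection{Binary Value Functions}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Let $\kappa=\xi/\eps$.

\textbf{Stability.} Suppose $\eps^*(v)\le\eps$. If $h=1$, every winning coalition receives the whole reward. Otherwise, let $H$ be the $h-1$ creators with the largest values of $x_i$. As $H$ is smaller than $T$, the coalition $N\setminus H$ wins, so $x(H)\le\eps$. It follows that $x_i\le\tau$ for every $i\notin H$. Also $(h-1)/n\le x(H)\le\eps$, so $n\tau\ge1$ and the scheme $y$ exists.

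Every winning coalition $S$ meets $T$ and satisfies $y(S)\ge x(S)-x(H)\ge1-2\eps$. It therefore receives at least
\[
\frac{1-\beta}{h}+\beta(1-2\eps)\ \ge\ (1-2\eps)\,\frac{1+\beta(h-1)}{h}.
\]
Here $\beta=\min\{1,\kappa(h-1)\}$, so the last fraction equals either $1$ or $(1+\kappa(h-1)^2)/h$. Both are at least $F(\kappa)$.

\textbf{Monotonicity.} Let $v\preceq_i w$, and note that $\beta y_i\le\beta\tau\le\xi$. If $i\notin T_0(v)$, she receives at most $\xi$ in $v$, and there is nothing to prove. Otherwise $T_0(w)=T_0(v)$ by Lemma~\ref{lem:block}. If $h=1$ or $\eps^*(v)>\eps$, the same holds for $w$, because $\eps^*(w)\ge\eps^*(v)$. She then receives $1/h$ in both games. In the remaining case she receives at most $(1-\beta)/h+\xi$ in $v$ and at least $(1-\beta)/h$ in $w$, since $\beta$ depends only on $h$, $\xi$, and $\eps$.

\textbf{Impossibility.} Fix $h\ge2$, and let $m=\lceil(h-1)/\eps\rceil$. Then $h\le m\le(1+\eps)(h-1)/\eps$. Apply Theorem~\ref{thm:games} with all $\theta_r=1$. By (b), the equal split among $X$ shows that $\eps^*(v)\le(h-1)/m\le\eps$.

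Let $u$ be the scheme of an anonymous $\xi$-monotone rule. The sets $D_r$ are disjoint from each other and from $X$. So for some $r$, the winning coalition $X\cup D_r$ receives at most
\begin{equation}\label{eq:binlow}
u(X)+\frac{1-u(X)}{h}\ =\ \frac{1+(h-1)u(X)}{h}\ \le\ \frac{1+(h-1)m\xi}{h}+\frac mq ,
\end{equation}
where we used~\eqref{eq:cap}. Letting $q\to\infty$ gives
\[
1-\Dbin(\xi,\eps)\le(1+\eps)\,\frac{1+\kappa(h-1)^2}{h}.
\]
This inequality is trivial for $h=1$, so we may take the infimum over all $h\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The equal split among $T_0(v)$ is $0$-monotone by Lemma~\ref{lem:block}. It pays every winning coalition at least $1/h_0(v)$.

(i) The case $h=1$ is immediate. For $h\ge2$, use the game from the preceding proof. By (b), any $h$ members of $X$ meet every winning coalition, so $h_0(v)\le h$. Now set $\xi=0$ in~\eqref{eq:binlow} and let $q\to\infty$.

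(ii) Draw $\ell$ creators independently from a least-core scheme, viewed as a distribution. They miss a given MWC with probability at most $\eps^\ell$. If $k\eps^\ell<1$, some outcome meets all MWCs. Hence $h_0(v)\le1+\ln k/\ln(1/\eps)$, which gives the guarantee.

For the converse, let $h=\lfloor\ln k/(7\ln(1/\eps))\rfloor$. If $h\le1$, the claim follows because payments are at most one. Otherwise apply Theorem~\ref{thm:games} with $m=\lceil(h-1)/\eps\rceil$, $q=mh$, and all $\theta_r=1$. Since $h\le\ln k\le1/\eps$, we have $m\le2\eps^{-2}$ and $mq\le4\eps^{-5}\le\eps^{-7}$. So the game has at most $(mq)^h\le k$ MWCs. By~\eqref{eq:binlow}, some winning coalition receives at most $2/h$.
\end{proof}

\subsection{General Value Functions}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $z$. We show that $u^z$ is a scheme, is $\xi$-monotone as a function of $v$, and has the claimed deficit. Averaging over $z$ preserves all three properties. The integrands in Algorithm~\ref{alg:general} are step functions, so the integrals are defined.

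\textbf{Budget.} If $M$ is empty, then $u^z_z=1$. Otherwise let $j\in M$ maximize $b_j$. By Lemma~\ref{lem:block},
\[
g(M)\le\int_0^{b_j}h_t(f)\,dt\le\int_0^{b_j}\bigl(h_t(f^{-j})+1\bigr)\,dt\le1-2c.
\]
Since $y(M)\le c$, the vector $u^z$ is a scheme with $u^z_z\ge c$.

\textbf{Monotonicity.} An improvement by $z$ does not change $f$, so it does not change $u^z$. An improvement by $i\ne z$ does not change $f^{-i}$, so it does not change $b_i$. By Lemma~\ref{lem:block}, it does not remove $i$ from any $T_t(f)$. Hence $g_i$ does not decrease, and $y_i$ decreases by at most $\xi$.

\textbf{Stability.} Suppose $\eps^*(v)\le\eps$, and let $x$ be a least-core scheme of $v$. A coalition that contains $z$, or that has value less than $1-c$, has deficit at most $1-c$. It remains to consider $S\subseteq M$ with $f(S)=1-t$ for some $t\le c$.

Let $b$ be the largest number in $[0,c]$ with $\int_0^b(h_{t'}(f)+1)\,dt'\le1-2c$. Then $b>0$, and Lemma~\ref{lem:block} gives $b_i\ge b$ for all $i\in M$. The coalition $S$ meets $T_{t'}(f)$ whenever $t\le t'\le b$. So $g(S)\ge b-t$, that is,
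\begin{equation}\label{eq:layers}
f(S)-g(S)\le1-b.
\end{equation}
If $b=c$, we are done. Otherwise the constraint defining $b$ is tight. Setting $\mu=(1-4c)/(\eps b+b^2/2)$, we obtain
\[
\int_0^b\bigl(h_{t'}(f)-1\bigr)\,dt'=1-2c-2b\ \ge\ 1-4c=\mu\int_0^b(t'+\eps)\,dt'.
\]
Hence some $t_0\in(0,b]$ satisfies $h_{t_0}(f)-1\ge\mu(t_0+\eps)>0$.

Let $H$ be the $h_{t_0}(f)-1$ members of $M$ with the largest values of $x_i$. This set is too small to be $t_0$-blocking, so it is disjoint from a coalition of value at least $1-t_0$. That coalition receives at least $1-t_0-\eps$ under $x$. Therefore
\[
x(H)\le t_0+\eps\le c+\eps,\qquad x_i\le\frac{t_0+\eps}{|H|}\le\frac1\mu\quad\text{for all }i\in M\setminus H.
\]
Let $\beta=\min\{c,\xi\mu\}$. Define $y'_i=\beta x_i$ on $M\setminus H$ and $y'_i=0$ on $H$. Then $y'$ is a feasible choice in Algorithm~\ref{alg:general}, it does not depend on $S$, and
\[
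y'(S)\ge\beta\,(x(S)-x(H))\ge\beta\,(1-2c-2\eps).
\]
By~\eqref{eq:c}, $b+\xi\mu\ge(1-4c)c$, and hence $b+\beta\ge(1-4c)c$. Together with~\eqref{eq:layers}, this gives
\[
f(S)-g(S)-y'(S)\ \le\ 1-(1-2c-2\eps)(b+\beta)\ \le\ 1-(1-6c-2\eps)\,c.
\]
The final bound also holds for subsets of $M$ of value less than $1-c$. It therefore holds for all $S\subseteq M$ with the optimal $y$ in place of $y'$.

\textbf{Impossibility.} Now let $b$ be a minimizer in~\eqref{eq:c}. Then $b\le c$, so $\eps+b<1$. Apply Theorem~\ref{thm:games} with
\[
m=\left\lceil\frac1{\eps b+b^2/2}\right\rceil,\qquad h=\lceil m(\eps+b)\rceil\le m,\qquad \theta_r=1-\Bigl(\frac{r-1}{m}-\eps\Bigr)_+,
\]
where $(p)_+=\max\{p,0\}$. Each $\theta_r$ exceeds $1-b>0$. Since $1-(r-1)/m\ge\theta_r-\eps$, property (b) shows that the equal split among $X$ has deficit at most $\eps$.

Let $u$ be the scheme of an anonymous $\xi$-monotone rule. We claim that $d(u,v)\ge1-b-u(X)$. Suppose not, and let $\psi(p)=b-(p-\eps)_+$. By (a), every $r$ satisfies
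\[
u(D_r)\ \ge\ \theta_r-d(u,v)-u(X)\ >\ \theta_r-1+b\ =\ \psi\Bigl(\frac{r-1}m\Bigr).
\]
The function $\psi$ is nonincreasing, and it is positive on $[0,\eps+b)$. So
\[
\sum_{r=1}^hu(D_r)\ >\ \sum_{r=1}^h\psi\Bigl(\frac{r-1}m\Bigr)\ \ge\ m\int_0^{\eps+b}\psi(p)\,dp\ =\ m\,(\eps b+b^2/2)\ \ge\ 1.
\]
This is impossible because the $D_r$ are disjoint, and the claim follows. By~\eqref{eq:cap},
\[
1-d(u,v)\ \le\ b+m\xi+m/q\ \le\ c+\xi+m/q.
\]
Letting $q\to\infty$ completes the proof.
\end{proof}

\subsection{Proportional Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
The system~\eqref{eq:gap} is feasible for $s=0$, by paying everything to $T$. Any solution has share at least $s$, since a coalition that meets $T$ receives at least $s\ge s\,v(S)$.

\textbf{Monotonicity.} Let $v\preceq_i w$, and let $T$ be the set selected for $v$. If $i\notin T$, she receives at most $\xi$ in $v$. If $i\in T$, then~\eqref{eq:gap} is the same system for $v$ and $w$, while $s_{T'}(w)\le s_{T'}(v)$ for every $T'$. So the rule selects the same set and the same scheme for $w$.

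\textbf{Stability.} Let $x$ have share $\alpha$ in $v$. Set $\tau=\sqrt{\xi\alpha}\le1$ and $\lambda=\min\{1/2,\xi/\tau\}$. Let $T=\{i:x_i>\tau\}$, or any singleton if this set is empty. In both cases $|T|\le1/\tau$. Pay $\lambda x_i\le\xi$ to each $i\notin T$, and split the remainder equally among $T$. The remainder is at least $1/2$, so each member of $T$ receives at least $\tau/2$. Each $S\subseteq N\setminus T$ receives at least $\lambda\alpha\,v(S)$. Therefore
\[
s_T(v)\ \ge\ \min\{\tau/2,\lambda\alpha\}\ \ge\ \tfrac12\min\{\alpha,\sqrt{\xi\alpha}\}.
\]

\textbf{Impossibility.} Let $L=\lfloor1/\alpha\rfloor\ge1/(2\alpha)$. First suppose $\xi>\alpha$. Take $L$ creators, and let every nonempty coalition have value one. This game has $\alpha(v)=1/L\ge\alpha$, and no scheme has share greater than $1/L\le2\alpha$.

Now suppose $\xi\le\alpha$. Let $h=\lceil\sqrt{\alpha/\xi}\,\rceil\le2\sqrt{\alpha/\xi}$ and $m=2h$. Take $L$ copies $v_1,\dots,v_L$ of the binary game from Theorem~\ref{thm:games}, on disjoint sets of creators $N_1,\dots,N_L$ with union $N$. Set $v(N)=1$ and
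\[
v(S)=\tfrac12\max_\ell v_\ell(S\cap N_\ell)\qquad\text{for }S\ne N.
\]
By (b), a coalition that wins in some copy contains at least half of that copy's set $X$. So the equal split among all copies of $X$ has share at least $1/L\ge\alpha$.

Replacing one $v_\ell$ by a game $w_a$ from Appendix~\ref{app:lower} gives an improvement of $v$ by the same creator. The symmetries of $w_a$ extend to this game by fixing the other copies. Hence, for the scheme $u$ of an anonymous $\xi$-monotone rule,~\eqref{eq:cap} holds in every copy. The $Lh$ sets $D_r$ from all copies are disjoint, so one of them receives at most $1/(Lh)$. Together with its copy of $X$, it forms a coalition of value at least $1/2$. The share of $u$ is therefore at most
\[
2\Bigl(2h\xi+\frac1{Lh}+\frac mq\Bigr)\ \le\ 12\sqrt{\xi\alpha}+\frac{2m}{q}.
\]
Letting $q\to\infty$ completes the proof.
\end{proof}

\end{document}
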